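\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sat}{sat}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathsf T}}

\begin{document}

\title{Passive Model-Free Output Feedback Teleoperation with Time-Varying Delays and Zero Static Error under Loads below the Torque Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proportional plus damping teleoperation couples the robots through a spring, so contact forces and uncompensated weight leave a position error. This paper removes that error without giving up passivity, for nonlinear robots with $n$ joints and time-varying delays with known bounds. The controller measures only joint positions, uses no inertia or gravity model, has $2n+1$ states per side and respects a prescribed torque limit. It keeps the velocities and the position error bounded for every passive operator and environment. If the load on one robot also eventually stays below the torque limit by some margin, the position error and the sum of the two control torques vanish in time-averaged mean square. Suppose instead that the loads eventually consist of bounded viscous damping and of potential forces with Lipschitz gradients and a suitable lower energy bound, and that the static load on one robot has such a margin. Then the velocities, the position error and the sum of the loads converge to zero globally, and the adaptive gains stay bounded. This case includes free motion under unknown gravity and contact with an unknown viscoelastic wall. A converse result shows that position feedback with uniformly bounded instantaneous stiffness cannot be both passive and free of static error.
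\end{abstract}

\section{Introduction}

An ideal teleoperator behaves like a rigid link: the positions of its two robots agree, and the forces on them balance~\cite{Lawrence,Yokokohji}. It should also be passive, so that it can interact with any passive operator and environment. Communication delays set these goals against each other. Proportional plus damping~(P+d) control is passive under time-varying delays if its damping grows with its stiffness~$p$~\cite{Nuno2009,Hua,Tutorial}. At rest, however, it transmits a torque $\tau$ only through a position error $\tau/p$, and it relies on velocity measurements and on gravity compensation.

Yang, Constantinescu and Shi~\cite{Yang} replaced the velocity measurements by observers whose dynamic gains absorb the energy of the estimation errors. They obtained bounded velocities and position error under passive interaction, and synchronization in free motion. Their observers use the exact robot dynamics and the hand and environment torques, and they left a globally adaptive output feedback design for future work.

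Other approaches settle parts of that problem. Adaptive controllers~\cite{Chopra,Nuno2010,Wang} synchronize uncertain robots in free motion, but need velocities and a regressor. Controllers that inject damping through a virtual mechanical system~\cite{Nuno2018a,Nuno2018b} need neither velocities nor inertia matrices, but cancel gravity with a model. Their synchronization results, like the recent finite-time results in~\cite{Torres}, concern free motion. Integral action rejects unknown gravity in position-only regulation~\cite{Ortega}, but is not passive. Energy tanks and set-position modulation~\cite{Franken,Lee} enforce passivity by withholding the desired action when an energy budget runs out, so tracking depends on that budget.

This paper solves the problem left in~\cite{Yang} with no robot model, and extends synchronization from free motion to contact. Each side estimates the torque that it transmits and preloads a virtual spring to cancel the resulting deflection. The preload costs energy, which the controller obtains by stiffening its saturated springs. The energy reserve is thus proportional to the compliance of the springs. The main step of the analysis shows that spring--damper loads below the torque limit can never exhaust it. The contributions are:
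\begin{enumerate}
\item Compared to~\cite{Yang,Nuno2018a}, the controller uses no inertia, gravity or force information. It has bounded torques, and is passive under the usual P+d damping condition (Theorem~\ref{th:passive}).
\item For arbitrary passive terminations, the time-averaged squared position error tends to zero if the load on one robot eventually stays below the torque limit by some margin (Theorem~\ref{th:mean}).
\item For unknown spring--damper loads with such a margin, the position error and the force imbalance converge to zero, with bounded gains and after any previous interaction (Theorem~\ref{th:exact}). To the author's knowledge, no earlier passive controller for delayed teleoperators has this guarantee.
\item No position feedback with uniformly bounded instantaneous stiffness is both passive and free of static error (Proposition~\ref{pr:nec}).
\end{enumerate}

Several ingredients are known. The virtual proxies follow~\cite{Nuno2018a,Nuno2018b}, and the delay functional follows~\cite{Hua,Yang}. The preload update is related to conditional integrators~\cite{Seshagiri} and to the method of multipliers~\cite{Hestenes}. The stiffness update combines high-gain adaptation~\cite{Willems}, the refilling of a tank from dissipation~\cite{Franken}, and the idea in~\cite{Yang} of letting a dynamic gain pay for an estimation error.

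\section{System Dynamics}

The master ($i=m$) and slave ($i=s$) robots obey
\begin{equation}\label{eq:robot}
M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i=\ell_i+\tau_i ,
\end{equation}
where $q_i\in\mathbb R^n$ are the joint positions and $\tau_i$ are the control torques. The \emph{loads}
\[
\ell_m=\tau_h-g_m(q_m),\qquad \ell_s=\tau_e-g_s(q_s)
\]
collect the gravity torques $g_i$ and the hand and environment torques $\tau_h,\tau_e$. The latter are measurable and locally bounded, and include any joint friction. Throughout, $v_i=\dot q_i$, the index $j$ denotes the side opposite to $i$, and $|\cdot|$ is the Euclidean norm. Differential relations hold almost everywhere.

The analysis uses three properties, which all serial robots with revolute joints have:
\begin{itemize}
\item[P1] $\lambda_1I\preceq M_i\preceq\lambda_2I$ for some $\lambda_1,\lambda_2>0$.
\item[P2] $M_i$ is smooth with bounded first derivatives, and $C_iv_i=\dot M_iv_i-\frac12\nabla_{q_i}(v_i\T M_iv_i)$.
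\item[P3] $g_i=\nabla G_i$, with $G_i$ smooth and bounded below.
\end{itemize}
The controller knows none of these functions or constants. By P2, the kinetic energy $E_i=\frac12v_i\T M_iv_i$ satisfies $\dot E_i=v_i\T(\ell_i+\tau_i)$.

Of the following assumptions, A1 is always in force, while A2 and A3 are used only where stated.
\begin{itemize}
\item[A1] The delays are measurable and $0\le d_i(t)\le\bar d_i$, with known bounds. Let $\bar d=\bar d_m+\bar d_s$.
\item[A2] The operator and environment are passive: $\int_0^tv_m\T\tau_h\,dr$ and $\int_0^tv_s\T\tau_e\,dr$ are bounded above.
\item[A3] From some time $t_0$ on, the loads are of spring--damper type:
\[
\ell_i=-\nabla P_i(q_i)-D_i(t)v_i .
\]
The matrices $D_i(t)$ are measurable, bounded, symmetric and positive semidefinite. The gradients $\nabla P_i$ are globally Lipschitz, with constant $L$. For some $\gamma_0\in[0,\gamma)$, where $\gamma$ is the torque limit of the controller,
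\[
P_m(q_m)+P_s(q_s)+\gamma_0|q_m-q_s|
\]
is bounded below on $\mathbb R^{2n}$.
\end{itemize}
The potentials $P_i$ include gravity. They are unknown and need not be convex. The damping may vanish, or may switch on at contact. Before $t_0$, the operator and environment may be active.

\section{Controller Design}

Let $\sat$ be the projection onto the ball of radius $\gamma>0$. Each side has a proxy position $x_i\in\mathbb R^n$, a torque estimate $\theta_i\in\mathbb R^n$ and a scalar compliance $\eps_i$. It transmits $(x_i,\eps_i)$, and receives $x_{jd}=x_j(t-d_j(t))$ and $\eps_{jd}=\eps_j(t-d_j(t))$. The controller is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\tau_i&=-F_i,\\
b\,\dot x_i&=\eps_i(F_i-f_i),\\
\dot\theta_i&=a\,\eps_i(F_i-\theta_i),\\
\dot\eps_i&=R_i-N_i,
\end{aligned}
\end{equation}
where
\begin{align*}
F_i&=\sat\Big(\frac{q_i-x_i}{\eps_i}+2\theta_i\Big),\\
f_i&=\sat\Big(\frac{x_i-x_{jd}}{\eps_i+\eps_{jd}}\Big),\\
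N_i&=\alpha\,\eps_i^2|F_i-\theta_i|^2,\\
R_i&=\beta\,\eps_i(\bar\eps-\eps_i)|F_i-f_i|^2 .
\end{align*}
The constants $a,\alpha,\bar\eps>0$ are arbitrary. The constants $b,\beta>0$ are chosen so that
\begin{equation}\label{eq:gains}
\mu:=b-\bar d/4>0,\qquad 8\kappa\beta\bar\eps b^2\le\mu ,
\end{equation}
where
\[
\omega=4\gamma^2\bar\eps(\alpha+\beta),\quad
\kappa=3\gamma^2+\frac{2a}{\alpha}+\gamma^2\omega\Big(\frac{\bar d}{4}+\frac{\bar d^2}{8\mu}\Big).
\]
The second condition in~\eqref{eq:gains} holds for all small $\beta>0$.

The initial data are any robot states, any $|\theta_i(0)|\le\gamma$, and any Lipschitz histories of $x_i$ and of $\eps_i\in(0,\bar\eps]$ on $[-\bar d_i,0]$. Since $|F_i|,|f_i|\le\gamma$, for all $t\ge0$,
\begin{equation}\label{eq:basic}
|\tau_i|\le\gamma,\quad|\theta_i|\le\gamma,\quad0<\eps_i\le\bar\eps,\quad|\dot\eps_i|\le\omega\eps_i .
\end{equation}
These bounds and the kinetic energy balance exclude finite escape times.

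\begin{rem}
The robots are joined by three saturated springs in series, with compliances $\eps_m$, $\eps_m+\eps_s$ and $\eps_s$. At an unsaturated equilibrium, $\theta_i=F_i=f_i$ and $F_m=-F_s$. Then $q_i-x_i=-\eps_iF_i$ and $x_m-x_s=(\eps_m+\eps_s)F_m$, so $q_m=q_s$. Each side cancels exactly the compliance that it contributes, and the two sides never need to agree on a gain.
\end{rem}

\begin{rem}
If $\eps_m=\eps_s=\eps$ is frozen, the proxies are coupled with stiffness $p=1/(2\eps)$ and damping $k=b/\eps$. The condition $\mu>0$ then reads $2k>p\bar d$, which is the standard P+d condition~\cite{Tutorial}.
\end{rem}

\begin{rem}
The stiffness $1/\eps_i$ grows at a rate of at most $4\alpha\gamma^2$. The term $R_i$ softens the springs again when the operator drags the proxy. If $|F_i-f_i|\ge\delta>0$ from some time on, comparison with a logistic equation gives $\liminf\eps_i\ge\bar\eps\beta\delta^2/(\beta\delta^2+4\alpha\gamma^2)$.
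\end{rem}

\section{Stability Analysis}

Theorems~\ref{th:passive}--\ref{th:exact} concern the closed loop~\eqref{eq:robot}--\eqref{eq:ctrl} under P1--P3, A1 and~\eqref{eq:gains}. They hold for all the initial data described above.

\subsection{Passivity}

Assign to a saturated spring the energy
\[
U(z,\eps)=\begin{cases}\dfrac{|z|^2}{2\eps}+\dfrac{\gamma^2\eps}{2},&|z|\le\gamma\eps,\\[1ex]\gamma|z|,&|z|>\gamma\eps.\end{cases}
\]
This function is $C^1$, satisfies $U\ge\gamma|z|$, and has
\[
\nabla_zU=\sat(z/\eps),\quad\partial_\eps U=\tfrac12\big(\gamma^2-|\sat(z/\eps)|^2\big).
\]
Define
\begin{gather*}
z_i=q_i-x_i+2\eps_i\theta_i,\qquad\nu_i=|\dot x_i|+\gamma|\dot\eps_i|,\\
X_i=|\dot x_i|/\sqrt{\eps_i},\qquad Z_i=\nu_i/\sqrt{\eps_i},
\end{gather*}
so that $F_i=\sat(z_i/\eps_i)$. The storage functional of the controller is $V=V_1+V_2+V_3$, where
\begin{align*}
V_1&=U(x_m-x_s,\eps_m+\eps_s)+\sum_iU(z_i,\eps_i),\\
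V_2&=\sum_i\eps_i\big(\kappa+\gamma^2-|\theta_i|^2\big),\\
V_3&=\frac14\sum_i\int_{-\bar d_i}^0\int_{t+\sigma}^tZ_i^2\,dr\,d\sigma .
\end{align*}
Here $V_1$ is the energy of the springs, $V_2$ is the reserve that pays for the preload, and $V_3$ accounts for the delays. Because $|q_i-x_i|\le|z_i|+2\gamma\eps_i$ and $\kappa\ge2\gamma^2$,
\begin{equation}\label{eq:lower}
V\ge\gamma|x_m-x_s|+\gamma\sum_i|q_i-x_i|\ge\gamma|q_m-q_s|.
\end{equation}

\begin{thm}\label{th:passive}
For all motions and all admissible delays,
\begin{equation}\label{eq:diss}
\dot V\le-\sum_iv_i\T\tau_i-\frac\mu4\sum_iX_i^2 .
\end{equation}
Under A2, the velocities, $V$ and $q_m-q_s$ are bounded, and $X_m,X_s\in\mathcal L_2$.
\end{thm}

\begin{proof}
The undelayed channel torques are
\[
\phi_i=\sat\Big(\frac{x_i-x_j}{\eps_i+\eps_j}\Big),\qquad\phi_s=-\phi_m .
\]
The map $(z,\eps)\mapsto\sat(z/\eps)$ has local Lipschitz constants $1/\eps$ in $z$ and $\gamma/\eps$ in $\eps$. Hence
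\begin{equation}\label{eq:phi}
|f_i-\phi_i|\le\int_{t-\bar d_j}^t\frac{\nu_j(r)\,dr}{\eps_i(t)+\eps_j(r)},\quad
|\dot\phi_i|\le\frac{\nu_m+\nu_s}{\eps_m+\eps_s}.
\end{equation}
Since $\eps_i(t)+\eps_j(r)\ge2\sqrt{\eps_i(t)\eps_j(r)}$, it follows that
\begin{equation}\label{eq:phi2}
\sqrt{\eps_i}\,|f_i-\phi_i|\le\frac12\int_{t-\bar d_j}^tZ_j\,dr .
\end{equation}
Differentiation along~\eqref{eq:ctrl} gives
\begin{multline*}
\dot V_1+\dot V_2=\sum_i\Big\{F_i\T v_i-bX_i^2-(f_i-\phi_i)\T\dot x_i\\
+\frac{2a}{\alpha}N_i+(c_i+\kappa)\dot\eps_i\Big\},
\end{multline*}
where
\[
c_i=2\gamma^2+2F_i\T\theta_i-\tfrac12|F_i|^2-\tfrac12|\phi_i|^2-|\theta_i|^2
\]
satisfies $|c_i|\le3\gamma^2$. By~\eqref{eq:phi2},
\[
|(f_i-\phi_i)\T\dot x_i|\le\frac{\bar d_j}{4}X_i^2+\frac14\int_{t-\bar d_j}^tZ_j^2\,dr .
\]
Adding $\dot V_3$ cancels these integrals and contributes $\sum_i\bar d_iZ_i^2/4$.

Write $Z_i=X_i+Y_i$. Then~\eqref{eq:basic} gives $Y_i^2\le\gamma^2\omega|\dot\eps_i|$, and Young's inequality gives
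\[
-bX_i^2+\frac{\bar d_j}{4}X_i^2+\frac{\bar d_i}{4}Z_i^2\le-\frac\mu2X_i^2+\Big(\frac{\bar d}4+\frac{\bar d^2}{8\mu}\Big)Y_i^2 .
\]
From $|\dot\eps_i|\le N_i+R_i$ and the definition of $\kappa$,
\[
\dot V\le\sum_i\Big\{F_i\T v_i-\frac\mu2X_i^2+\kappa(N_i+R_i)+\kappa(R_i-N_i)\Big\}.
\]
Because $R_i\le\beta\bar\eps b^2X_i^2$, condition~\eqref{eq:gains} yields~\eqref{eq:diss}. Consequently,
\begin{multline}\label{eq:total}
\frac{d}{dt}\Big[V+\sum_i(E_i+G_i)\Big]\\
\le v_m\T\tau_h+v_s\T\tau_e-\frac\mu4\sum_iX_i^2 .
\end{multline}
Integrating and using A2, P1, P3 and~\eqref{eq:lower} proves the remaining claims.
\end{proof}

\subsection{Synchronization under Load}

The first result needs no model of the terminations.

\begin{thm}\label{th:mean}
Assume A2, and suppose that $\limsup_{t\to\infty}|\ell_i(t)|<\gamma$ for at least one $i$. Then
\[
\lim_{t\to\infty}\frac1t\int_0^t\big(|q_m-q_s|^2+|\tau_m+\tau_s|^2\big)\,dr=0 .
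\]
\end{thm}

For spring--damper loads, the convergence is pointwise and the gains are bounded.

\begin{thm}\label{th:exact}
Assume A3, and suppose that $\limsup_{t\to\infty}|\nabla P_i(q_i(t))|<\gamma$ for at least one $i$. Then
\[
v_m,\ v_s,\quad q_m-q_s,\quad\tau_m+\tau_s,\quad\ell_m+\ell_s
\]
all converge to zero. Moreover, $q_m-q_s\in\mathcal L_2$, the differences $q_i-x_i$ are bounded, and $\eps_m,\eps_s$ converge to positive limits.
\end{thm}

The margin in Theorem~\ref{th:exact} holds on every solution if $\sup_q|\nabla P_i(q)|<\gamma$ for one $i$. In the free motion of revolute robots, it therefore suffices that $\gamma$ exceed the largest gravity torque of one of them. The other robot may be heavier, or may touch a wall of any finite stiffness.

The two theorems share their preparation and three lemmas. In both settings,
\begin{equation}\label{eq:FE}
v_i\text{ and }V\text{ are bounded},\qquad X_i\in\mathcal L_2 .
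\end{equation}
For Theorem~\ref{th:mean}, this is Theorem~\ref{th:passive}. For Theorem~\ref{th:exact}, let $W=V+\sum_i(E_i+P_i)$. By~\eqref{eq:diss}, \eqref{eq:lower} and A3, for $t\ge t_0$,
\begin{align*}
\dot W&\le-\sum_i\Big(\frac\mu4X_i^2+v_i\T D_iv_i\Big),\\
W&\ge(1-\gamma_0/\gamma)V+E_m+E_s-\text{const}.
\end{align*}
This proves~\eqref{eq:FE}, and also $D_iv_i\in\mathcal L_2\cap\mathcal L_\infty$.

Under A3 both loads are bounded as well. Indeed, $P_m+P_s$ is bounded above along the solution, and $q_m-q_s$ is bounded. The lower bound in A3 then gives a constant $c$ with $P_i(q_i+e)-P_i(q_i)\ge-c$ for all unit vectors $e$. Taking $e$ opposite to the gradient gives $|\nabla P_i(q_i)|\le c+L/2$.

Set $w_i=0$ for Theorem~\ref{th:mean}, and $w_i=D_iv_i$ for Theorem~\ref{th:exact}. By symmetry, let the master be the robot with the margin. After shifting the time origin, A3 (when assumed) holds from $t=0$, and for some $\eta>0$,
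\begin{equation}\label{eq:margin}
|\ell_m+w_m|\le\gamma-3\eta\qquad(t\ge0).
\end{equation}
Thus $\dot v_m$ is bounded, and under A3 so is $\dot v_s$. Below, $C$ denotes constants that may depend on the solution but not on time.

Define $y_i=x_i-\eps_i\theta_i$ and $u_i=z_i-\eps_iF_i$. The vector $u_i$ is the stretch of the local spring beyond saturation. It is bounded by~\eqref{eq:FE}, it vanishes when $|F_i|<\gamma$, and
\begin{equation}\label{eq:split}
q_i=y_i+\eps_i(F_i-\theta_i)+u_i,\qquad u_i=|u_i|F_i/\gamma .
\end{equation}
The distance from steady state is measured by
\[
h_i=|F_i-\phi_i|^2+|\dot\phi_i|^2+|\dot y_i|^2+\eps_i^2|F_i-\theta_i|^2+|w_i|^2 .
\]

\begin{lem}\label{le:int}
Each $\eps_i$ converges to a nonnegative limit, and
\begin{gather}
\int_0^\infty\Big(\eps_ih_i+\frac{|\dot y_i|^2}{\eps_i}\Big)dr<\infty,\label{eq:weighted}\\
\lim_{t\to\infty}\frac1t\int_0^th_i\,dr=0.\label{eq:avg}
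\end{gather}
\end{lem}

\begin{proof}
By~\eqref{eq:FE}, $R_i\in\mathcal L_1$. Since $\eps_i>0$, also $N_i\in\mathcal L_1$. Hence $\dot\eps_i\in\mathcal L_1$, $\eps_i$ converges, and $Z_i\in\mathcal L_2$.

Now~\eqref{eq:weighted} follows from~\eqref{eq:phi2}, $N_i\in\mathcal L_1$, $w_i\in\mathcal L_2$ and
\begin{gather*}
\sqrt{\eps_i}\,|F_i-f_i|=bX_i,\qquad\sqrt{\eps_i}\,|\dot\phi_i|\le Z_m+Z_s,\\
|\dot y_i|/\sqrt{\eps_i}\le Z_i+a\eps_i^{3/2}|F_i-\theta_i| .
\end{gather*}

For~\eqref{eq:avg}, the last three terms of $h_i$ are integrable. By~\eqref{eq:phi}, $|\dot\phi_i|\le\nu_m/\eps_m+\nu_s/\eps_s$, and $|f_i-\phi_i|$ is at most the integral of $\nu_j/\eps_j$ over $[t-\bar d_j,t]$. By~\eqref{eq:ctrl},
\[
\nu_i/\eps_i\le C\big(|F_i-f_i|+\eps_i|F_i-\theta_i|\big).
\]
It therefore suffices to show that $|F_i-f_i|^2$ has zero time average on both sides. If $\lim\eps_i>0$, it is integrable because $X_i\in\mathcal L_2$. If $\eps_i\to0$, then for large $t$,
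\[
\frac{\beta\bar\eps}{2}|F_i-f_i|^2\le\frac{d}{dt}\ln\eps_i+4\alpha\gamma^2\eps_i .
\]
Since $\ln\eps_i\le\ln\bar\eps$, the integral of the right side is at most $o(t)$.
\end{proof}

For a length $T$ fixed in the next lemma, let $\mathcal I=[t,t+T]$, let $\|\cdot\|$ be the norm of $\mathcal L_2(\mathcal I)$, and put
\[
J_i(t)=\int_{\mathcal I}h_i\,dr,\qquad\phi_i^0=\phi_i(t),\qquad y_i^0=y_i(t).
\]
The constants $C$ may depend on $T$. The Cauchy--Schwarz inequality and~\eqref{eq:split} give
\begin{equation}\label{eq:window}
\begin{aligned}
\|F_i-\phi_i^0\|+\|y_i-y_i^0\|+\|w_i\|&\le C\sqrt{J_i},\\
\|q_i-y_i^0-u_i\|&\le C\sqrt{J_i}.
\end{aligned}
\end{equation}
The robot dynamics will be averaged over $\mathcal I$ with the weight
\[
\rho(r)=\frac2T\sin^2\frac{\pi(r-t)}{T}.
\]
It satisfies $\int\rho=1$ and $\int|\dot\rho|=4/T$, and both $\rho$ and $\dot\rho$ vanish at the ends of $\mathcal I$.

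The next lemma shows that the channel is not saturated near steady state.

\begin{lem}\label{le:unsat}
There are $T,J_0>0$ such that $J_m(t)\le J_0$ implies $|\phi_m(t)|\le\gamma-\eta$, and $|\phi_m|<\gamma$ on $\mathcal I$.
\end{lem}

\begin{proof}
Drop the index $m$. For the first claim, assume $|\phi^0|>\gamma-3\eta$. Let $e=\phi^0/|\phi^0|$, and let $\perp$ denote the component orthogonal to $e$.

Since $u$ is bounded and parallel to $F$, $|u^\perp|\le C|F-\phi^0|$. So~\eqref{eq:window} gives $\|(q-y^0)^\perp\|\le C\sqrt J$. As $v$ and $\dot v$ are bounded, integration by parts yields
\begin{equation}\label{eq:perp}
\int_{\mathcal I}\rho|v^\perp|^2=-\int_{\mathcal I}\big((q-y^0)^\perp\big)\T\frac{d(\rho v)}{dr}\le C\sqrt J .
\end{equation}

Let $\bar M=e\T Me$ and $\psi=e\T Mv/\sqrt{\bar M}$. Then $|\psi|\le\bar\psi:=\sup_t\sqrt{2E}$. By P2,
\[
\dot\psi=\frac{e\T(\ell-F)}{\sqrt{\bar M}}+\frac{v\T(\partial_eM)v}{2\sqrt{\bar M}}-\frac{(e\T Mv)\,e\T(\partial_vM)e}{2\bar M^{3/2}},
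\]
where $\partial_e$ and $\partial_v$ are directional derivatives with respect to $q$. The last two terms are a quadratic form in $v$ with bounded coefficients, and they cancel when $v$ is parallel to $e$. Their sum is thus at most $C|v^\perp|$. By~\eqref{eq:margin},
\[
\dot\psi\le-\frac{|\phi^0|-\gamma+3\eta}{\sqrt{\lambda_2}}+C\big(|F-\phi^0|+|w|+|v^\perp|\big).
\]
Multiply by $\rho$ and integrate. From $\int\rho\dot\psi\ge-4\bar\psi/T$, \eqref{eq:window} and~\eqref{eq:perp},
\[
|\phi^0|\le\gamma-3\eta+\frac{4\bar\psi\sqrt{\lambda_2}}{T}+C\big(J^{1/2}+J^{1/4}\big).
\]
Choose first $T$ and then $J_0$ so that each of the last two terms is at most $\eta$.

Finally, $|\phi-\phi^0|\le\sqrt{TJ}$ on $\mathcal I$. Decreasing $J_0$ until $\sqrt{TJ_0}<\eta$ proves the second claim.
\end{proof}

Away from saturation, the transmitted torque is close to the static load, with a constant that does not degrade as $\eps_i$ decreases.

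\begin{lem}\label{le:load}
For either robot, if $|\phi_i(t)|\le\gamma-\eta$, then
\begin{equation}\label{eq:still}
\|u_i\|+\|q_i-y_i^0\|\le C\sqrt{J_i}.
\end{equation}
In the setting of Theorem~\ref{th:exact}, the same hypothesis also gives
\begin{equation}\label{eq:load}
\|F_i+\nabla P_i(y_i)\|^2\le CJ_i .
\end{equation}
\end{lem}

\begin{proof}
Drop the index. Wherever $u\ne0$, $|F|=\gamma$, and so $|F-\phi^0|\ge\eta$. Since $u$ is bounded, $|u|\le C|F-\phi^0|$ on $\mathcal I$. Then~\eqref{eq:window} gives~\eqref{eq:still}.

Next, multiply~\eqref{eq:robot} by $\rho$, use P2, and integrate by parts twice:
\[
\int_{\mathcal I}\rho(\ell-F)=\int_{\mathcal I}\frac{d(\dot\rho M)}{dr}(q-y^0)-\frac12\int_{\mathcal I}\rho\,\nabla_q(v\T Mv).
\]
The first integral on the right has norm at most $C\|q-y^0\|$. The second has norm at most $C\int\rho|v|^2$, which is at most $C\|q-y^0\|$ by the integration by parts used in~\eqref{eq:perp}.

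By A3, \eqref{eq:window} and~\eqref{eq:still}, the left side differs from $-\nabla P(y^0)-\phi^0$ by at most $C\sqrt J$. Hence $|\phi^0+\nabla P(y^0)|\le C\sqrt J$. Together with~\eqref{eq:window}, this proves~\eqref{eq:load}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
Rewrite~\eqref{eq:split} as
\[
q_i=(x_i-\eps_i\phi_i)+\eps_i(\phi_i-F_i)+2\eps_i(F_i-\theta_i)+u_i .
\]
Suppose that $J_m(t)\le J_0$. By Lemma~\ref{le:unsat}, the channel is unsaturated on $\mathcal I$, so $x_m-\eps_m\phi_m=x_s-\eps_s\phi_s$ there. Since $|\phi_s|=|\phi_m|$, \eqref{eq:still} holds for both robots. Also, $\tau_m+\tau_s=\sum_i(\phi_i-F_i)$. Therefore
\begin{equation}\label{eq:error}
\|q_m-q_s\|^2+\|\tau_m+\tau_s\|^2\le C(J_m+J_s).
\end{equation}
If $J_m(t)>J_0$, then~\eqref{eq:error} holds with a larger $C$, because its left side is bounded. Sum over consecutive windows and apply~\eqref{eq:avg}.
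\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
\emph{Step 1: if~\eqref{eq:load} holds for robot $i$ and all large $t$, then $\lim\eps_i>0$.} By~\eqref{eq:basic}, $\eps_i$ varies by a factor of at most $e^{\omega T}$ on a window. Multiply~\eqref{eq:load} by $\eps_i(t)$ and sum over consecutive windows. Then~\eqref{eq:weighted} gives
\begin{equation}\label{eq:key}
\int_0^\infty\eps_i|F_i+\nabla P_i(y_i)|^2\,dr<\infty .
\end{equation}
The estimation error $\tilde\theta_i=\theta_i+\nabla P_i(y_i)$ satisfies
\[
\dot{\tilde\theta}_i=a\eps_i\big(F_i+\nabla P_i(y_i)-\tilde\theta_i\big)+\frac{d}{dt}\nabla P_i(y_i),
\]
where the last term has norm at most $L|\dot y_i|$. Hence
\begin{multline*}
\frac{d}{dt}|\tilde\theta_i|^2\le-a\eps_i|\tilde\theta_i|^2+2a\eps_i|F_i+\nabla P_i(y_i)|^2\\
+\frac{2L^2}{a}\frac{|\dot y_i|^2}{\eps_i}.
\end{multline*}
By~\eqref{eq:weighted} and~\eqref{eq:key}, $\eps_i|\tilde\theta_i|^2\in\mathcal L_1$, and therefore $\eps_i|F_i-\theta_i|^2\in\mathcal L_1$. This has one power of $\eps_i$ fewer than the bound $N_i\in\mathcal L_1$ given by passivity. Since
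\[
\frac{d}{dt}\ln\eps_i\ge-\alpha\eps_i|F_i-\theta_i|^2,
\]
$\ln\eps_i$ is bounded below. By~\eqref{eq:weighted}, it also follows that $h_i\in\mathcal L_1$ and $J_i(t)\to0$.

\emph{Step 2: the master.} If $J_m(t)\le J_0$, Lemmas~\ref{le:unsat} and~\ref{le:load} give~\eqref{eq:load}. If $J_m(t)>J_0$, then~\eqref{eq:load} holds with a larger $C$, because $F_m$, $\nabla P_m(q_m)$ and $q_m-y_m$ are bounded. Step~1 thus applies to the master.

\emph{Step 3: the slave.} Now $J_m(t)\to0$. Lemma~\ref{le:unsat} gives $|\phi_s(t)|=|\phi_m(t)|\le\gamma-\eta$ for all large $t$. By Lemma~\ref{le:load}, Step~1 applies to the slave.

\emph{Step 4: convergence.} Inequality~\eqref{eq:error} was derived from the lemmas alone, so it holds here too. With~\eqref{eq:load} and $h_i\in\mathcal L_1$, it shows that
\[
q_m-q_s,\qquad\tau_m+\tau_s,\qquad F_i+\nabla P_i(y_i)
\]
belong to $\mathcal L_2$. These signals are Lipschitz in time because the $\eps_i$ are bounded away from zero. Hence they tend to zero.

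By~\eqref{eq:still}, $\|q_i-y_i^0\|\to0$. Since $v_i$ and $\dot v_i$ are bounded, the Arzel\`a--Ascoli theorem gives $q_i-y_i^0\to0$ in the $C^1$ norm on the windows. Thus $v_i\to0$ and $q_i-y_i\to0$. It follows that $\ell_i+\tau_i\to0$, and so $\ell_m+\ell_s\to0$. The boundedness of $q_i-x_i$ follows from~\eqref{eq:lower} and~\eqref{eq:FE}.
\end{proof}

\begin{rem}
Theorem~\ref{th:mean} covers dry friction, including stiction. Suppose that the two integrals in A2 stay bounded above after adding $c\int_0^t|v_i|\,dr$, for some $c>0$. Then~\eqref{eq:total} gives $v_i\in\mathcal L_1$, so both positions converge. Under the load margin of Theorem~\ref{th:mean}, their limits coincide. Friction then causes neither an offset nor a hunting limit cycle.
\end{rem}

\begin{rem}
In Theorem~\ref{th:exact}, $\tau_h+\tau_e-g_m-g_s\to0$. As through a rigid link, the operator feels the environment together with the weight of the robots. Positions cannot distinguish the two, since both enter~\eqref{eq:robot} only through $\ell_i$. A nominal gravity model may be added as feedforward, on top of the limit $\gamma$. The results then hold with $G_i$ replaced by the error in the gravity potential, provided that this error satisfies P3.
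\end{rem}

\subsection{Necessity of a Variable Stiffness}

Theorem~\ref{th:exact} bounds the stiffness along each solution, but not uniformly over all past interactions. A uniform bound is impossible, even for $M_i=I$ and zero delay. Write $q=(q_m,q_s)$, $v=\dot q$ and $\tau=(\tau_m,\tau_s)$, and consider any controller
\begin{equation}\label{eq:general}
\dot\xi=\Phi(t,\xi,q),\qquad\tau=\Psi(t,\xi,q).
\end{equation}
Let $\Phi$ and $\Psi$ be locally Lipschitz, and let the closed-loop solutions exist for all time under piecewise continuous loads.

\begin{prop}\label{pr:nec}
Let $M_i=I$, and fix an initial state. Suppose that:
\begin{enumerate}
\item $\Psi$ is Lipschitz in $q$, with a constant $K>0$ independent of $(t,\xi)$;
\item for some $\gamma_1>0$, $v\to0$ and $q_m-q_s\to0$ whenever the loads are eventually constant with $\ell_m=-\ell_s$ and $|\ell_m|\le\gamma_1$.
\end{enumerate}
Then the work $\int_0^tv\T\tau\,dr$ of~\eqref{eq:general} can be made arbitrarily large. In particular, the controller is not passive.
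\end{prop}

\begin{proof}
Fix a unit vector $e$, a small $\delta>0$, and $H=\gamma_1/K$. Apply zero load until $|v|<\delta$, and then repeat the following cycle.

First, keep the loads at zero until a time $t_1$ at which $|v|<\delta$, $|q_m-q_s|<\delta$ and $e\T\tau_m>-\delta$. Such a time exists, since otherwise $e\T v_m\to-\infty$. The work of the controller in this phase is the change in kinetic energy, which is at least $-\delta^2/2$.

Second, on a short interval of length $\Delta$, choose the loads that produce
\[
q(t)=q(t_1)+(t-t_1)v(t_1)+H\sigma\Big(\frac{t-t_1}{\Delta}\Big)(e,0),
\]
where $\sigma$ increases smoothly from $0$ to $1$ and is flat at both ends. As $\Delta\to0$, $\xi$ stays uniformly close to $\xi(t_1)$, and the work tends to
\[
\int_0^He\T\Psi_m\big(t_1,\xi(t_1),q(t_1)+r(e,0)\big)\,dr\ge-\delta H-\frac{KH^2}{2}.
\]
Take $\Delta\le1$ so small that the work is within $\delta$ of this limit.

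Third, apply $\ell_m=-\ell_s=\gamma_1e$ until $|v|<\delta$ and $|q_m-q_s|<\delta$. The controller closes the gap against the load, and so does work at least $\gamma_1(H-4\delta)-\delta^2/2$.

Each cycle yields at least $\gamma_1^2/(2K)-O(\delta)$, where the error constant depends only on $\gamma_1$ and $K$. For small $\delta$, the total work grows without bound with the number of cycles.
\end{proof}

\section{Example}

This section checks the hypotheses on the system studied in~\cite{Yang}. It is an analytical example, and no simulation is reported. The robots are planar two-link arms with masses $1$ and $1.5$~kg and lengths $2$ and $1$~m. The delay bounds are $\bar d_m=0.2$~s and $\bar d_s=0.1$~s. The slave can touch a wall with stiffness $1$~kN/m and damping $100$~Ns/m.

In SI units, take
\[
\bar\eps=0.005,\quad b=0.1,\quad a=100,\quad\alpha=\frac{100}{\gamma^2},\quad\beta=\frac{10}{\gamma^2}.
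\]
At $\eps_i=\bar\eps$, the proxies have the stiffness $p=100$ and the damping $k=20$ used in~\cite{Yang}. For every $\gamma$, $\mu=0.025$, $\omega=2.2$ and $\kappa=6.155\gamma^2$. Then $8\kappa\beta\bar\eps b^2=0.02462$, so~\eqref{eq:gains} holds.

Let the operator move the master arbitrarily for a finite time, and then hold a constant tip force of at most $5$~N. The potentials of this force, of gravity and of the wall are periodic in the joint angles and have Lipschitz gradients. The wall damping is bounded and positive semidefinite. Thus A3 holds with $\gamma_0=0$.

The hand torque is at most $5\sqrt{10}<15.9$~Nm. In a vertical plane, the gravity torque is below $65.5$~Nm wherever the masses lie along the links. Theorem~\ref{th:exact} therefore applies with $\gamma=16$~Nm in a horizontal plane, and with $\gamma=82$~Nm in a vertical plane without gravity compensation. In both cases the position error tends to zero, including during contact. By comparison, every equilibrium of P+d control with exact gravity compensation has $q_m-q_s=\tau_h/p$.

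\section{Conclusions}

This paper has shown that passivity under time-varying delays is compatible with zero static position error and exact static force balance. The controller needs only joint positions, the delay bounds and a torque limit. When the load on one robot stays below that limit by some margin, synchronization holds in time average for all passive terminations. For the spring--damper loads of A3, it holds asymptotically and with bounded gains. A stiffness without a uniform bound is necessary for combining passivity with zero static error.

The results concern the steady state. They give no convergence rate, and they do not address measurement noise. Tracking bounds for a persistently active operator, and an extension to networks of robots, remain open.

\end{document}
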